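# Block Kaczmarz–Motzkin Methods with Few Blocks on Gaussian Systems: The Convergence Gap of the Best Row Partition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block Kaczmarz methods usually fix a partition of the rows in advance, and several methods compute it by clustering. We study the best possible partition of an \(m\times n\) system whose rows are independent centered Gaussian vectors. The covariance is any positive definite matrix, and the number \(p\) of blocks is at most a small power of \(n\). The convergence gap is described by an explicit function of the spectrum and the block sizes, up to a small relative error and a small change of the sizes. With high probability, a partition chosen without looking at the matrix attains this value. If the smallest eigenvalues are not isolated, no partition with the same sizes exceeds it, even with greedy block selection. For equal blocks, the formula shows that \(m=n+(p-1)r\) is the threshold for removing the \(r\) largest eigenvalues from the gap. A lower bound of the same form is proved for a suitable partition of any matrix with sufficiently small leverage scores, when \(p\) is a power of two.

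**Keywords:** consistent linear system; block Kaczmarz–Motzkin method; row partition; clustering; random matrices

**MSC:** 65F10; 60B20; 68W20

## 1. Introduction

Consider a consistent linear system

\[
Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}
\]

where \(A\) has full column rank and \(x_*\) is the solution. The block Kaczmarz method of Elfving [1] splits the row indices into blocks \(\tau_1,\dots,\tau_p\). At each iteration it selects a block \(\tau\) and sets

\[
x_{l+1}=x_l+A_\tau^\dagger(b_\tau-A_\tau x_l).\tag{2}
\]

Since the partition is fixed, each block has to be factorized only once.

In [2], Needell and Tropp bounded the rate of the randomized block Kaczmarz method (RBK) through the largest singular value of the blocks. Liu and Gu [3] introduced a greedy randomized choice of block, and Jiang, Zhang and Yin [4] formed the blocks by k-means clustering. In [5], Liao, Lu and Yin combined mean shift clustering with a Motzkin-type rule, obtaining the BKMS method. They left two questions open: how the clustering bandwidth affects convergence, and whether another clustering criterion would perform better. Both ask how much can be gained by choosing the partition well.

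Sharp results are available when a fresh block is drawn at every step. Suppose that the rows are Gaussian with covariance eigenvalues \(\lambda_1\ge\dots\ge\lambda_n>0\), and put

\[
d(t)=\sum_{i=1}^n\frac{\lambda_i}{\lambda_i+t},\qquad t>-\lambda_n.
\]

Under suitable conditions, the analyses in [6,7] show that a fresh block of \(k<n\) rows has a worst-case expected relative decrease of the squared error close to

\[
g_{\rm fresh}(k)=\frac{\lambda_n}{\lambda_n+t},\qquad\text{where } d(t)=k.
\]

This value is insensitive to nearly \(k\) large eigenvalues. Rebrova and Needell [8] considered reusing a finite collection of Gaussian sketches. Dereziński, Needell, Rebrova and Yang [9] showed that, after a randomized Hadamard transform, about \(m/k\) sampled blocks retain such a rate, up to logarithmic factors in their number and size. These results do not determine the rate of one disjoint partition, and they do not limit what a partition adapted to \(A\) can achieve.

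This paper treats both problems for Gaussian rows and at most a small power of \(n\) blocks. For \(p\) equal blocks, the answer is

\[
g=\sup\Big\{\frac{s}{s+t}:\ 0<s<\lambda_n,\ t>0,\ \ d(-s)+(p-1)\,d(t)\le m\Big\}.\tag{3}
\]

Up to small errors, consecutive blocks chosen uniformly at random attain (3). If the bottom of the spectrum is not isolated, no other partition into equal blocks has a larger gap, even when the best block is selected at every step. Theorem 1 gives the result for arbitrary block sizes, with no assumption on the condition number. In this setting, the bandwidth and the clustering criterion therefore cannot improve the gap except through the sizes of the blocks.

For the identity covariance and a partition fixed in advance, (3) is the lower spectral edge of an average of free projections, and its attainment follows from Collins and Male [10]. Our proof uses the product space of Pierra [11] and Gordon's comparison theorem [12], which was applied to several independent matrices in [13]. The bound over all partitions uses concentration at a speed faster than \(n\), an idea familiar from [14], and the integration by parts method for resolvents [15].

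Section 2 defines the convergence gaps and relates them to the algorithms. Section 3 proves the main theorem and its consequences, and gives a result for general matrices. Section 4 evaluates the formula, and Section 5 concludes.

## 2. Block Kaczmarz Algorithms and Their Convergence Gaps

We write \(\|\cdot\|\) for the Euclidean or spectral norm, \(\|\cdot\|_F\) for the Frobenius norm and \(\|\cdot\|_1\) for the nuclear norm. A partition \(\mathcal T=(\tau_1,\dots,\tau_p)\) may have empty blocks. Its size vector is \(k=(|\tau_1|,\dots,|\tau_p|)\). Let \(P_j=A_{\tau_j}^\dagger A_{\tau_j}\), and let \(P_\pi=\sum_j\pi_jP_j\) for a probability vector \(\pi\).

### 2.1. Random and Greedy Selection

**Algorithm 1** The block Kaczmarz method with a fixed partition

**Input:** \(A\), \(b\), \(x_0\), \(\mathcal T\) and a number \(N\) of steps.
**Output:** \(x_N\).
For \(l=0,\dots,N-1\):

1. Draw \(j\) with probability \(\pi_j\) (random rule), or choose \(j\) maximizing \(\|A_{\tau_j}^\dagger(b_{\tau_j}-A_{\tau_j}x_l)\|\) (greedy rule).
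2. Apply (2) with \(\tau=\tau_j\).

The random gap and the greedy gap of \(\mathcal T\) are

\[
\gamma(\mathcal T)=\max_\pi\lambda_{\min}(P_\pi),\qquad
\Gamma(\mathcal T)=\min_{\|x\|=1}\max_j\|P_jx\|^2 .
\]

Clearly \(\gamma\le\Gamma\). The error \(e_l=x_l-x_*\) satisfies \(\|e_{l+1}\|^2=\|e_l\|^2-\|P_je_l\|^2\). Hence \(1-\gamma\) is the exact worst-case one-step factor of the best random rule in mean square, and \(1-\Gamma\) is that of the greedy rule.

The next lemma shows that \(\Gamma\) also limits every other rule. It covers BKMS, which projects onto a subset of one block at each step.

**Lemma 1.** *There is an \(e_0\ne0\) such that every sequence of steps (2), each using a subset of one block, satisfies*

\[
\|e_l\|\ge\frac{1-l\Gamma}{1+l\Gamma}\,\|e_0\|.
\]

*In particular, halving this error takes at least \(1/(3\Gamma)\) steps.*

**Proof.** Let \(e_0\) be a unit minimizer in the definition of \(\Gamma\). Each increment \(v\) lies in the range of some \(P_j\), so \(|v^Te_0|\le\sqrt\Gamma\|v\|\). The squared lengths of the first \(l\) increments sum to \(1-\|e_l\|^2\). Therefore

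\[
1-\|e_l\|\le 1-e_l^Te_0\le\sqrt{l\Gamma(1-\|e_l\|^2)},
\]

and the claim follows by rearranging. □

The following is an elementary instance of the relation between quadratic inequalities and the indices of their convex combinations [16].

**Lemma 2.** *For some \(\pi\), the matrix \(P_\pi\) has at most \(p\) eigenvalues below \(\Gamma\).*

**Proof.** For \(\beta>0\), let \(x\) minimize \(\sum_j\exp(\beta\|P_jx\|^2)\) on the unit sphere, and take \(\pi_j\) proportional to the summands. The first-order condition gives \(P_\pi x=\mu x\), where

\[
\mu=\sum_j\pi_j\|P_jx\|^2\ge\Gamma-\frac{\log p}{\beta}.
\]

If a unit vector \(h\) is orthogonal to \(x,P_1x,\dots,P_px\), then

\[
\|P_j(x\cos\phi+h\sin\phi)\|^2=\|P_jx\|^2+(\|P_jh\|^2-\|P_jx\|^2)\sin^2\phi .
\]

Minimality gives \(h^TP_\pi h\ge\mu\). These vectors \(h\), together with the eigenvector \(x\), span a subspace of codimension at most \(p\). Now let \(\beta\to\infty\) along a sequence for which \(\pi\) converges. □

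### 2.2. A Product Space Formulation

Let all \(\pi_j\) be positive and let \(0<\theta<1\). For \(z=(z_1,\dots,z_p)\in(\mathbb R^n)^p\), put \(\bar z=\sum_j\pi_jz_j\) and

\[
\Phi_\theta(z)=\sum_j\pi_j\|z_j-\bar z\|^2-\frac{\theta}{1-\theta}\|\bar z\|^2.\tag{4}
\]

**Lemma 3.** *The number of eigenvalues of \(P_\pi\) below \(\theta\) equals the negative index of \(\Phi_\theta\) on \(\prod_j\ker A_{\tau_j}\).*

**Proof.** Consider the form \(\sum_j\pi_j\|x-z_j\|^2-\theta\|x\|^2\), where \(z_j\in\ker A_{\tau_j}\). It is positive definite in \(x\) alone and in \(z\) alone. Minimizing over \(z\) gives \(x^T(P_\pi-\theta I)x\), and minimizing over \(x\) gives (4). Both Schur complements have the same negative index as the joint form. □

## 3. The Best Partition of a Gaussian System

In Sections 3.1–3.4, the rows of \(A\) are independent \(N(0,\Sigma)\) vectors. After a rotation, we may take \(\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\). For a fixed partition, \(A_{\tau_j}=W_j\Sigma^{1/2}\) with independent standard Gaussian matrices \(W_j\). We put \(W=\operatorname{diag}(W_1,\dots,W_p)\). For a matrix on \((\mathbb R^n)^p\), \(\operatorname{tr}_j\) is the trace of its \(j\)th diagonal block.

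### 3.1. The Gap Function

For a probability vector \(\pi\) and \(u\in[0,\infty)^p\), define

\[
r_{ij}=\frac{\lambda_iu_j}{1+\lambda_iu_j},\qquad
\bar r_i=\sum_j\pi_jr_{ij},\qquad
D_{ij}(\theta)=r_{ij}+\frac{\pi_jr_{ij}(1-r_{ij})}{\bar r_i-\theta}.
\]

We call \(\theta>0\) *admissible* for \(k\in[0,\infty)^p\) if some \(\pi\) and \(u\) satisfy

\[
\bar r_n>\theta,\qquad \sum_{i=1}^nD_{ij}(\theta)\le k_j\quad(1\le j\le p).\tag{5}
\]

Let \(g(k)\) be the supremum of the admissible numbers. Here and in (3), the supremum of the empty set is zero. The function \(g\) is nondecreasing, and \(g(k)=1\) if some \(k_j>n\). Also, \(D_{ij}\) is nondecreasing for \(\theta<\bar r_i\), and

\[
D_{ij}(\theta)\le1+1/\varepsilon\qquad\text{if } 0<\theta\le(1-\varepsilon)\bar r_i.\tag{6}
\]

To connect (5) with (4), let \(\pi\) be positive and choose \(C=\operatorname{diag}(c_1,\dots,c_p)\succ0\). Use the coordinates

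\[
w_j=\sqrt{c_j}\,\Sigma^{1/2}z_j.\tag{7}
\]

The product of the kernels becomes \(\ker W\). Grouping the coordinates by \(i\), the matrix of \(\Phi_\theta\) becomes \(F=\bigoplus_iF_i\), where

\[
F_i=\lambda_i^{-1}C^{-1/2}L_\theta C^{-1/2},\qquad
L_\theta=\operatorname{diag}(\pi)-\frac{\pi\pi^T}{1-\theta}.
\]

With \(u_j=c_j/\pi_j\), the Sherman–Morrison formula gives

\[
I+F_i\succ0\iff\bar r_i>\theta,\qquad\text{and then}\qquad[(I+F_i)^{-1}]_{jj}=D_{ij}(\theta).\tag{8}
\]

**Lemma 4.** *If all \(k_j\) equal \(m/p>0\), then one may take \(\pi\) uniform and \(u\) constant in (5), and \(g(k)\) is given by (3).*

**Proof.** Fix \(\theta\), and let \(c_j=\pi_ju_j\) and \(N_i=L_\theta+\lambda_iC\). Each \(N_i\) is matrix concave in \((\pi,c)\). On the convex set where all \(N_i\succeq0\), the function

\[
\varphi_j(\pi,c)=\min\Big\{\sum_iy_i^TN_iy_i:\ y_i\in\mathbb R^p,\ \sum_i\sqrt{\lambda_i}\,y_{ij}=1\Big\}
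\]

is therefore concave. Under (5), each \(N_i\) is positive definite on the support of \(\pi\) and zero elsewhere. Moreover, \(\varphi_j=c_j/\sum_iD_{ij}(\theta)\) whenever \(c_j>0\). Thus \(\varphi_j\ge pc_j/m\) for every \(j\), and \(c\ne0\).

Averaging over cyclic shifts of the blocks preserves these inequalities. It makes \(\pi\) uniform and \(c\) constant and positive. Write \(c_j=1/(pt)\) and \(s=t\theta/(1-\theta)\). Then \(N_i\) has the eigenvalue \((\lambda_i-s)/(pt)\) on the constant vector and \((\lambda_i+t)/(pt)\) on its orthogonal complement. Since \(\varphi_j>0\), we have \(s<\lambda_n\). Finally, (8) gives

\[
p\sum_iD_{ij}(\theta)=d(-s)+(p-1)d(t).
\]

This identity also shows that every pair \((s,t)\) in (3) yields an admissible \(\theta\). □

The main result is as follows. Operations with \(k\) are taken componentwise.

**Theorem 1.** *There is an absolute constant \(C_0\) with the following property. Let \(0<\varepsilon\le1/8\) and \(m\ge n\ge(p/\varepsilon)^{C_0}\), and let the rows of \(A\) be independent \(N(0,\Sigma)\) vectors, where \(\Sigma\succ0\) is arbitrary. Put \(\chi=\lambda_{n-\lfloor\varepsilon n\rfloor}/\lambda_n\).*

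*(i) If \(\mathcal T\) is fixed in advance and has sizes \(k\), then with probability at least \(1-e^{-\sqrt n}\),*

\[
\gamma(\mathcal T)\ge(1-\varepsilon)\,g\big((k-\varepsilon n)_+\big).
\]

*For equal sizes, this bound holds with uniform \(\pi\).*

*(ii) With probability at least \(1-e^{-n}\), every partition \(\mathcal T\) into \(p\) blocks satisfies*

\[
\Gamma(\mathcal T)\le(1+\varepsilon)\,\chi\,g(k+\varepsilon n),
\]

*where \(k\) is its size vector.*

In the proof, \(O^*(y)\) denotes a quantity bounded by \((p/\varepsilon)^{a}y\) for an absolute constant \(a\). We choose \(C_0\) last. Thus each error \(O^*(n^{-c})\) that occurs, with \(c>0\) fixed, is smaller than the powers of \(\varepsilon\) with which it is compared.

### 3.2. Partitions Fixed in Advance

We use Gordon's theorem [12] in the following form. Let \(X_{wv}\) and \(Y_{wv}\) be continuous centered Gaussian processes on a product of compact sets. Suppose that \(\mathbb EX_{wv}X_{w'v'}\ge\mathbb EY_{wv}Y_{w'v'}\), with equality when \(w=w'\). Then, for every continuous \(\psi\),

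\[
\mathbb P\{\min_w\max_v(X+\psi)\ge0\}\ge\mathbb P\{\min_w\max_v(Y+\psi)\ge0\}.
\]

We also use the Hanson–Wright inequality and the standard bounds for the extreme singular values of Gaussian matrices [17].

**Lemma 5.** *Let \(W_j\) have \(k_j\le2n\) rows. Let \(H\) be a deterministic symmetric matrix such that \(Q=(I+H)^{-1}\succ0\), \(\|Q\|\le2p/\varepsilon\) and \(\operatorname{tr}_jQ\le k_j-\varepsilon n\) for all \(j\). With probability at least \(1-e^{-\sqrt n}\),*

\[
H+\frac{20}{\varepsilon^2n}W^TW\succeq\frac\varepsilon8I.
\]

**Proof.** Take independent standard Gaussian \(\xi_j\in\mathbb R\), \(h_j\in\mathbb R^{k_j}\) and \(\zeta_j\in\mathbb R^n\). For \(\|w\|=1\), set

\[
X_{wv}=\sum_j\big(v_j^TW_jw_j+\xi_j\|v_j\|\|w_j\|\big),\qquad
Y_{wv}=\sum_j\big(\|w_j\|h_j^Tv_j+\|v_j\|\zeta_j^Tw_j\big).
\]

The difference of their covariances is

\[
\sum_j(\|v_j\|\|v_j'\|-v_j^Tv_j')(\|w_j\|\|w_j'\|-w_j^Tw_j')\ge0,
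\]

and it vanishes for \(w=w'\). Put \(\rho=20/(\varepsilon^2n)\) and

\[
\psi(w,v)=w^THw-\frac\varepsilon8-\sum_j\Big(n^{1/3}\|v_j\|\|w_j\|+\frac{\|v_j\|^2}{4\rho}\Big).
\]

Apply Gordon's theorem with \(v\) in a ball, and let its radius tend to infinity. If all \(\xi_j\le n^{1/3}\), then

\[
\max_v(X+\psi)\le w^THw-\frac\varepsilon8+\rho\|Ww\|^2.
\]

With \(a_j=\|h_j\|-n^{1/3}\) and \(y_j=(a_j\|w_j\|+\zeta_j^Tw_j)_+\), we have

\[
\max_v(Y+\psi)=w^THw-\frac\varepsilon8+\rho\sum_jy_j^2.\tag{9}
\]

It remains to show that (9) is nonnegative for all unit \(w\) with sufficient probability.

Outside an event of probability \(O(p^2e^{-cn^{2/3}})\),

\[
a_j=\sqrt{k_j}+O(n^{1/3}),\qquad
\zeta_j^TQ_{jl}\zeta_l=\delta_{jl}\operatorname{tr}_jQ+O^*(n^{5/6})
\]

for all \(j,l\). Since \(\varepsilon n\le k_j\le2n\), the \(p\times p\) matrix with entries \(\zeta_j^TQ_{jl}\zeta_l/(a_ja_l)\) has norm at most \(1-\varepsilon/4\). Consequently,

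\[
\sum_j\frac{(\zeta_j^Tw_j)^2}{a_j^2}\le\Big(1-\frac\varepsilon4\Big)w^T(I+H)w.
\]

Also \(\|w_j\|\le(|\zeta_j^Tw_j|+y_j)/a_j\) and \(a_j^2\ge\varepsilon n/2\). Squaring and summing, with \((x+y)^2\le(1+\varepsilon/8)x^2+(9/\varepsilon)y^2\), gives

\[
1\le\Big(1-\frac\varepsilon8\Big)(1+w^THw)+\frac{18}{\varepsilon^2n}\sum_jy_j^2.
\]

Hence (9) is nonnegative. The exceptional probabilities, including that of \(\max_j\xi_j>n^{1/3}\), sum to at most \(e^{-\sqrt n}\). □

**Proof of Theorem 1(i).** If some \(k_j\ge n\), then \(P_j=I\) almost surely and the claim is trivial. Otherwise, let \(\theta\) be admissible for \((k-\varepsilon n)_+\). Discard the blocks with \(\pi_ju_j=0\), and divide \(\pi\) and \(\theta\) by the remaining probability mass. This preserves (5) and does not decrease \(\theta\).

Take \(c_j=\pi_ju_j\), and let \(H\) be the matrix of \(\Phi_{(1-\varepsilon)\theta}\) in the coordinates (7). By (5), (6) and (8), it satisfies the assumptions of Lemma 5. Thus \(H\) is positive definite on \(\ker W\), and Lemma 3 gives \(\lambda_{\min}(P_\pi)\ge(1-\varepsilon)\theta\). Let \(\theta\) increase to its supremum. The statement for equal sizes follows from Lemma 4. □

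### 3.3. Partitions Chosen from the Matrix

There are \(p^m\) partitions, so we need a very small probability that one of them has an unusually large gap.

**Lemma 6.** *Fix a partition with \(k_j\le(1-4\varepsilon)n\) for all \(j\), a positive probability vector \(\pi\), and \(0<\theta<1\). Let \(\mathcal E\) be the event that \(P_\pi\) has at most \(p\) eigenvalues below \(\theta\). If \(\mathbb P(\mathcal E)\ge\exp(-n^{3/2})\), then*

\[
g(k+4\varepsilon n)\ge(1-3\varepsilon)\,\theta/\chi .
\]

**Proof.** We first show that a typical matrix satisfies a penalized form of \(\mathcal E\), apart from a few directions. We then obtain a solution of (5) from its resolvent.

*Step 1: choice of coordinates.* Let \(\Phi_\theta^+\) be the positive definite form obtained by changing the sign of the last term in (4). Let \(L^+\succ0\) be its \(p\times p\) coefficient matrix. The function

\[
\sum_i\log\det(L^++\lambda_iC)-\sum_j(k_j+\varepsilon n)\log c_j
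\]

tends to infinity as \(\max_j|\log c_j|\to\infty\), because \(0<k_j+\varepsilon n<n\). Use a minimizer \(C\) in (7). Let \(F\) and \(B\) be the matrices of \(\Phi_\theta\) and \(\Phi_\theta^+\). Then \(-B\preceq F\preceq B\), and the first-order conditions read

\[
\operatorname{tr}_j(I+B)^{-1}=k_j+\varepsilon n.\tag{10}
\]

This scaling makes all later estimates independent of \(\Sigma\).

Form \(W'\) by adding independent Gaussian rows to each \(W_j\), so that block \(j\) has \(k_j'=k_j+\lceil2\varepsilon n\rceil\) rows. Put \(R=(B+\frac\varepsilon2I)^{-1}\). With probability at least \(1-3e^{-\sqrt n}\),

\[
B+\frac{20}{\varepsilon^2n}W'^TW'\succeq\frac\varepsilon8I,\qquad
WRW^T\succeq\frac{\varepsilon^3n}{16}I,\qquad
\|W'\|\le3\sqrt n.\tag{11}
\]

The first bound is Lemma 5, and the third is standard. For the second, (10) gives

\[
\operatorname{tr}_j(I+R)^{-1}=n-\operatorname{tr}_j\big((1+\tfrac\varepsilon2)I+B\big)^{-1}\le n-k_j-\tfrac{\varepsilon n}2.
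\]

The row space of \(W_j\) is distributed as the kernel of an \((n-k_j)\times n\) Gaussian matrix. Lemma 5, applied with \(\varepsilon/2\), therefore gives \(v^TRv\ge\varepsilon\|v\|^2/16\) on the row space of \(W\). The second bound follows because \(WW^T\succeq\varepsilon^2nI\) with the required probability.

*Step 2: transfer to a typical matrix.* Gaussian concentration [18] states that

\[
\mathbb P(\mathcal E)\,\mathbb P\{\operatorname{dist}_F(W,\mathcal E)\ge y\}\le e^{-y^2/4}.
\]

Hence, with probability at least \(1-1/n\), (11) holds and some \(\widetilde W\in\mathcal E\) satisfies \(\|W-\widetilde W\|_F\le3n^{3/4}\). By the singular value decomposition,

\[
W-\widetilde W=E_1+E_2,\qquad\operatorname{rank}E_1\le9n^{3/4},\qquad\|E_2\|\le n^{3/8}.
\]

Put \(\widehat W=\widetilde W+E_1=W-E_2\). By Lemma 3, \(F\) is nonnegative on a subspace of \(\ker\widetilde W\) of codimension at most \(p\). Intersecting with \(\ker E_1\) gives a subspace \(Z\subseteq\ker\widehat W\), of codimension at most \(10n^{3/4}\) in \(\ker\widehat W\), on which \(F\) is nonnegative.

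Since \(\|R\|\le2/\varepsilon\), (11) implies \(\widehat WR\widehat W^T\succeq(\varepsilon^3n/64)I\). For any \(w\), let

\[
h=R\widehat W^T(\widehat WR\widehat W^T)^{-1}\widehat Ww.
\]

Then \(w-h\in\ker\widehat W\) and

\[
h^TBh\le h^TR^{-1}h\le\frac{128}{\varepsilon^3}\Big(\frac{\|Ww\|^2}{n}+n^{-1/4}\|w\|^2\Big).
\]

The condition \(w-h\in Z\) defines a subspace of codimension at most \(10n^{3/4}\). On it, \(-B\preceq F\preceq B\) yields

\[
w^TFw\ge2w^TFh-h^TFh\ge-\frac\varepsilon2w^TBw-\frac3\varepsilon h^TBh.
\]

Set \(H=F+\varepsilon B\), \(\kappa=400\varepsilon^{-4}\), \(\eta=\varepsilon^2/32\) and \(X=\sqrt{\kappa/n}\,W'\). Combining the last two displays with the first bound in (11), we find that, with probability at least \(1-1/n\),

\[
M=H+X^TX\quad\text{has at most } 10n^{3/4}\text{ eigenvalues below }\eta.\tag{12}
\]

*Step 3: the resolvent equation.* We have \(H=\bigoplus_iH_i\), where \(H_i=H_0/\lambda_i\) for a fixed \(p\times p\) matrix \(H_0\). By (11) and (12), \(H_i\succeq-9\kappa I\) for all but at most \(10n^{3/4}\) indices \(i\). Delete the coordinates with these exceptional indices. By interlacing, (12) remains true. Now \(X^TX\preceq M+9\kappa I\) for every realization of \(X\).

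Let \(\nu=n^{-1/8}\) and \(Q=(M-\mathrm i\nu I)^{-1}\). The last inequality shows that \(\|Q\|\), \(\|XQ\|\) and \(\|XQX^T\|\) are all \(O^*(\nu^{-1})\). Let \(x_a^T\) denote the rows of \(X\), and define

\[
b_j=\frac\kappa n\sum_{a\text{ in block }j}(1-x_a^TQx_a).
\]

For a coordinate \(\alpha\) in block \(j\) and any coordinate \(\beta\), Gaussian integration by parts gives

\[
\mathbb E(X^TXQ)_{\alpha\beta}=\mathbb E(b_jQ_{\alpha\beta})-\frac\kappa n\,\mathbb E\sum_{a\text{ in block }j}(XQ)_{a\alpha}(XQ)_{a\beta}.
\]

The matrix formed by the last term has norm \(O^*(\nu^{-2}/n)\). Differentiation shows that \(X\mapsto XQX^T\) is \(O^*(\nu^{-2})\)-Lipschitz in the Frobenius norm. Thus \(b_j\) is an \(O^*(\nu^{-2}/n)\)-Lipschitz function of \(W'\). By the Gaussian Poincaré inequality, its standard deviation has the same bound. Therefore

\[
\mathbb E(X^TXQ)=\operatorname{diag}(\mathbb Eb_j\,I)\,\mathbb EQ+\Delta,\qquad\|\Delta\|=O^*(\nu^{-3}/n).\tag{13}
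\]

Since \(\operatorname{tr}_j(X^TXQ)=k_j'-nb_j/\kappa\), taking block traces gives

\[
\mathbb Eb_j\Big(\frac1\kappa+\frac1n\operatorname{tr}_j\mathbb EQ\Big)=\frac{k_j'}n+O^*(\nu^{-3}/n).\tag{14}
\]

Let \(S=\mathbb Ef(M)\), where \(f(y)=1/y\) for \(y\ge\eta\) and \(f(y)=0\) otherwise. Then \(0\preceq S\preceq\eta^{-1}I\), and (12) implies

\[
\|\mathbb EQ-S\|_1\le\frac{pn\nu}{\eta^2}+\frac{10n^{3/4}+p}{\nu}=O^*(n^{7/8}).\tag{15}
\]

Define

\[
c_j'=\frac{k_j'}{n/\kappa+\operatorname{tr}_jS}\ \ge\ \varepsilon\eta,
\]

and let \(C'\) multiply block \(j\) by \(c_j'\). By (14) and (15), \(\mathbb Eb_j=c_j'+O^*(n^{-1/8})\). Substitute (13) into \(\mathbb E[(M-\mathrm i\nu I)Q]=I\) and use \(\|\mathbb EQ\|_1=O^*(n)\). This gives

\[
\|(H+C')\,\mathbb EQ-I\|_1=O^*(n^{7/8}).\tag{16}
\]

Let \(\Pi\) be the spectral projection of \(H+C'\) for the eigenvalues below \(\varepsilon\eta\). The matrix \(\Pi(H+C')\) has norm at most \(9\kappa\). By (15) and (16),

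\[
\operatorname{tr}\Pi=\operatorname{tr}\big(\Pi(H+C')S\big)+O^*(n^{7/8})\le\varepsilon\operatorname{tr}\Pi+O^*(n^{7/8}).
\]

Hence \(\operatorname{tr}\Pi=O^*(n^{7/8})\). Because \(C'\succeq\varepsilon\eta I\), the inequality \(H_0/\lambda+C'\succeq\varepsilon\eta I\) is preserved when \(\lambda\) increases. The same is true of \(H_0/\lambda\succeq-9\kappa I\). So there is a \(q=O^*(n^{7/8})\) such that every \(i\le n-q\) was retained and satisfies \(H_i+C'\succeq\varepsilon\eta I\).

On these coordinates, multiply (16) by \((H+C')^{-1}\) and take block traces. Using (15) and \(S\succeq0\), we obtain

\[
c_j'\sum_{i\le n-q}[(H_i+C')^{-1}]_{jj}\le c_j'\operatorname{tr}_jS+O^*(n^{7/8})\le k_j+3\varepsilon n.\tag{17}
\]

*Step 4: admissibility.* We have \(\Phi_\theta+\varepsilon\Phi_\theta^+=(1+\varepsilon)\Phi_{\theta'}\), where

\[
\frac{\theta'}{1-\theta'}=\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac\theta{1-\theta},\qquad\text{so that}\qquad\theta'\ge(1-2\varepsilon)\theta.
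\]

Apply (8) with \(\theta'\) and the scaling \(c_jc_j'/(1+\varepsilon)\). For the corresponding \(u\), positivity of \(H_i+C'\) and (17) give

\[
\bar r_{n-q}>\theta',\qquad\sum_{i\le n-q}D_{ij}(\theta')\le k_j+3\varepsilon n.
\]

Since \(q\le\lfloor\varepsilon n\rfloor\), we have \(\bar r_n\ge(\lambda_n/\lambda_{n-q})\bar r_{n-q}>\theta'/\chi\). Put \(\theta''=(1-\varepsilon)\theta'/\chi\). By (6), the last \(q\) indices contribute at most \(q(1+1/\varepsilon)\le\varepsilon n\) to \(\sum_iD_{ij}(\theta'')\). Thus \(\theta''\ge(1-3\varepsilon)\theta/\chi\) is admissible for \(k+4\varepsilon n\). □

**Proof of Theorem 1(ii).** We prove the bound \((1+8\varepsilon)\chi g(k+4\varepsilon n)\). Replacing \(\varepsilon\) by \(\varepsilon/8\) then gives the claim.

If some \(k_j>(1-4\varepsilon)n\), this bound exceeds one. We may therefore consider only the other partitions, and assume \(m\le pn\).

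Given \(\pi\), round each coordinate up to a positive multiple of \(\varepsilon/p\) and normalize. The result \(\pi'\) satisfies \(\pi'\ge\pi/(1+\varepsilon)\) and belongs to a fixed set of at most \((p/\varepsilon+1)^p\) vectors.

Fix a partition and \(\pi'\), and put \(\theta_0=\chi g(k+4\varepsilon n)/(1-3\varepsilon)\). If \(\theta_0<1\), apply Lemma 6 with \(\theta\downarrow\theta_0\). It shows that the \((p+1)\)st smallest eigenvalue of \(P_{\pi'}\) exceeds \(\theta_0\) with probability at most \(\exp(-n^{3/2})\). For \(\theta_0\ge1\), this is trivial. The union bound over all partitions and all \(\pi'\) is at most

\[
p^{pn}(p/\varepsilon+1)^p\exp(-n^{3/2})\le e^{-n}.
\]

Outside this event, Lemma 2 gives \(\Gamma\le(1+\varepsilon)\theta_0\le(1+8\varepsilon)\chi g(k+4\varepsilon n)\) for every partition. □

### 3.4. Consequences for Equal Blocks

In this subsection, \(p\ge2\), the scalar \(k\) is the common block size, and \(m=pk\). The two bounds of Theorem 1 have the same limit when the bottom of the spectrum is not isolated.

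**Corollary 1.** *Fix \(p\) and let \(k/n\to a\in(1/p,1)\). Suppose that the empirical spectral distribution of \(\Sigma\) converges weakly to a probability measure \(\mu\) on \((0,\infty]\), and that \(\lambda_n\to\lambda_*=\min\operatorname{supp}\mu\in(0,\infty)\). Then both \(\lambda_{\min}(p^{-1}\sum_jP_j)\) for consecutive blocks and the maximum of \(\Gamma\) over all partitions into \(p\) equal blocks converge in probability to*

\[
g_\mu=\sup\Big\{\frac s{s+t}:\ 0<s<\lambda_*,\ t>0,\ \int\Big(\frac\lambda{\lambda-s}+\frac{(p-1)\lambda}{\lambda+t}\Big)d\mu(\lambda)\le pa\Big\}.
\]

*The integrand equals \(p\) at infinity, and an empty supremum is zero.*

**Proof.** Apply Theorem 1 and Lemma 4 with \(\varepsilon=1/\log n\), so that \(\chi\to1\). If \((s,t)\) is feasible in the limit, then \((s,t')\) is strictly feasible for each \(t'>t\). This gives the lower limit.

Conversely, take nearly optimal pairs \((s_n,t_n)\) for the block size \(k+\varepsilon n\), and a limit point \((s,t)\in[0,\lambda_*]\times[0,\infty]\). We have \(t>0\), since otherwise the constraint would give \(p\le pa\). If \(s=0\) or \(t=\infty\), the objective tends to zero. Otherwise, weak convergence shows that \((s',t)\) is feasible in the limit for every \(0<s'<s\). This gives the upper limit. □

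**Corollary 2.** *Let \(k<n<m\), and let \(g\) be given by (3).*

*(i) With \(\beta=1-\sqrt{n/m}\), we have \(\beta\,g_{\rm fresh}(\beta k)\le g\le g_{\rm fresh}(k)\).*

*(ii) For \(0\le r<n\), put \(e=m-n-(p-1)r\). Then*

\[
\frac g{1-g}\ge\frac{e^2}{4m^2}\cdot\frac{k\lambda_n}{\sum_{i>r}\lambda_i}\quad\text{if } e>0,\qquad
g\le\frac{(p-1)r}{|e|}\cdot\frac{\lambda_n}{\lambda_r}\quad\text{if } e<0.
\]

**Proof.** Every feasible pair has \(s<\lambda_n\) and \(d(t)\le k\), which gives the upper bound in (i). For the lower bound, take \(s=\beta\lambda_n\) and \(d(t)=\beta k\). This pair is feasible because \(d(-s)\le n/(1-\beta)=(1-\beta)m\).

If \(e>0\), take \(s=e\lambda_n/(2m)\) and \(t=2(p-1)e^{-1}\sum_{i>r}\lambda_i\). Then \(d(-s)\le n+e/2\) and \((p-1)d(t)\le(p-1)r+e/2\). Hence \(g/(1-g)\ge s/t\), which gives the first bound in (ii).

If \(e<0\), feasibility and \(d(-s)\ge n\) imply \((p-1)r\lambda_r/(\lambda_r+t)\le(p-1)r-|e|\). Thus \(t\ge\lambda_r|e|/((p-1)r)\), which gives the second bound. □

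**Remark 1.** A fixed partition can therefore remove about \((m-n)/(p-1)\) large eigenvalues, whereas fresh blocks can remove about \(m/p\). Theorem 1 transfers this statement to the actual gaps when \(|e|\ge2p\varepsilon n\), with the factor \(\chi\) in the upper bound.

**Remark 2.** Theorem 1 also applies to any system of full column rank after Gaussian sketching. If \(\Omega\) is standard Gaussian, the rows of \(\Omega A\) are independent \(N(0,A^TA)\) vectors. Formula (3) then describes the effect of storing and reusing \(p\) sketches of \(k\) rows each.

### 3.5. A Partition Criterion for General Matrices

The expression in (3) also gives a criterion for deterministic matrices, at the cost of a constant. We use the following refinement, by Kyng, Luh and Song [19], of the Kadison–Singer theorem of Marcus, Spielman and Srivastava [20]. For any finite family of vectors \(y_a\), there are signs such that

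\[
\Big\|\sum_a\pm y_ay_a^T\Big\|\le4\Big\|\sum_a\|y_a\|^2y_ay_a^T\Big\|^{1/2}.\tag{18}
\]

**Theorem 2.** *Let \(A\) have full column rank and rows \(a_i^T\), and put \(G=A^TA\). Let \(p\) be a power of two, \(0<s\le\lambda_{\min}(G)/2\) and \(t>0\). Suppose that, for every \(i\),*

\[
a_i^T\big[(G-sI)^{-1}+(p-1)(G+tI)^{-1}\big]a_i+\frac pm\le10^{-4}.\tag{19}
\]

*Then there is a partition into \(p\) blocks, each with at most \(2m/p\) rows, such that*

\[
\lambda_{\min}\Big(\frac1p\sum_jP_j\Big)\ge\frac s{s+t}.
\]

**Proof.** Let \(f_1,\dots,f_p\) be the standard basis of \(\mathbb R^p\), and let \(J\) be the projection onto the constant vectors. Define

\[
N=J\otimes(G-sI)+(I-J)\otimes(G+tI),\qquad
v_{ij}=\big(N^{-1/2}(f_j\otimes a_i),\ m^{-1/2}f_j\big).
\]

With \(c=10^{-4}\), (19) gives \(\|v_{ij}\|^2\le c/p\). The matrix \(S_0=\sum_{i,j}v_{ij}v_{ij}^T\) has diagonal blocks \(N^{-1/2}(I\otimes G)N^{-1/2}\preceq2I\) and \(I\). Hence \(\|S_0\|\le3\).

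We use repeated halving. At stage \(l\), each row has \(p/2^l\) remaining labels, and \(S_l\) is the sum of \(2^lv_{ij}v_{ij}^T\) over them. Pair the labels of each row, and apply (18) to the stacked vectors \(2^{l/2}(v_{ij},v_{ij'})\). Keep \(j\) for a positive sign and \(j'\) for a negative sign. Then \(S_{l+1}-S_l\) is the difference of the two diagonal blocks of the signed sum. As long as \(\|S_l\|\le4\), this gives

\[
\|S_{l+1}-S_l\|\le8\big(8c\,2^{l+1}/p\big)^{1/2}.
\]

These bounds sum to at most \(8\sqrt{8c}/(1-2^{-1/2})<1\). The process therefore continues until each row has one label, and the final matrix \(S\) satisfies \(\|S-S_0\|<1\).

The second diagonal block gives \(p|\tau_j|/m<2\). The first gives

\[
p\operatorname{diag}(A_{\tau_j}^TA_{\tau_j})+\big(t(I-J)-sJ\big)\otimes I\succ0.
\]

On the product of the kernels, this form equals \(pt\,\Phi_\theta\) with uniform \(\pi\) and \(\theta=s/(s+t)\). Lemma 3 completes the proof. □

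**Remark 3.** The quadratic terms in (19) sum to \(d(-s)+(p-1)d(t)\), computed from the eigenvalues of \(G\). When they are comparable across rows and \(p/m\) is small, (19) is the constraint in (3) with \(m\) reduced by a constant factor. The algorithm of Ezeunala and Jiang [21] finds signs as in (18), with another absolute constant, in polynomial time. The resulting partition spreads the dominant directions evenly among the blocks.

## 4. Numerical Examples

The numbers below are evaluations of the limit in Corollary 1. They are not simulation results.

**Example 1.** Let \(\Sigma=I\). Take equality in the constraint and put \(y=(1-s)^{-1}-(1+t)^{-1}\). Then

\[
\frac s{s+t}=a+\frac{1-2a}p-\frac{p-1}{p^2}\,y-\frac{a(1-a)}y.
\]

Maximizing over \(y\) gives

\[
g_\mu=\Big(\sqrt{a(1-1/p)}-\sqrt{(1-a)/p}\Big)^2.\tag{20}
\]

Table 1 uses the aspect ratios of the Gaussian tests in [5] and \(p=8\).

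**Table 1.** Limiting gaps for \(\Sigma=I\) and eight equal blocks.

| \(m/n\) | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Best partition | 0.026 | 0.086 | 0.169 | 0.274 | 0.401 |
| \(g_{\rm fresh}\) | 0.250 | 0.375 | 0.500 | 0.625 | 0.750 |

**Example 2.** Let a fraction \(\rho<a\) of the eigenvalues tend to infinity, at any speed, and let the others equal one. The constraint reduces to that of Example 1, with \(a\) replaced by \(a'=(a-\rho)/(1-\rho)\). The limit is given by (20) when \(pa'>1\), and it is zero otherwise. For \(p=8\) and \(m=2n\), the threshold is \(\rho=1/7\), while for fresh blocks it is \(\rho=1/4\).

**Table 2.** Limiting gaps with large eigenvalues, for \(p=8\) and \(m=2n\).

| \(\rho\) | 0 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|
| Best partition | 0.0261 | 0.0132 | 0.0035 | 0 |
| \(g_{\rm fresh}\) | 0.2500 | 0.2105 | 0.1667 | 0.0625 |

## 5. Conclusions

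For Gaussian rows, few blocks and a spectrum whose bottom is not isolated, the best convergence gap is determined by the spectrum and the block sizes, within the errors of Theorem 1. Neither clustering nor greedy selection improves it. For equal blocks, the number of large eigenvalues that can be removed is governed by the surplus \(m-n\) of equations.

The result has limits. The gap determines the worst-case number of steps needed to halve the error only up to a constant, so a greedy method can still save a constant factor in a given run. The two bounds need not match when the smallest eigenvalues are isolated, and the constant \(C_0\) has not been optimized. Clustering may also help for matrices with genuine cluster structure, for which Theorem 2 gives only a lower bound. Extending the upper bound to many small blocks and to non-Gaussian rows remains open.

## References

1. Elfving, T. Block-iterative methods for consistent and inconsistent linear equations. *Numer. Math.* **1980**, 35, 1–12.
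2. Needell, D.; Tropp, J.A. Paved with good intentions: Analysis of a randomized block Kaczmarz method. *Linear Algebra Appl.* **2014**, 441, 199–221.
3. Liu, Y.; Gu, C.-Q. On greedy randomized block Kaczmarz method for consistent linear systems. *Linear Algebra Appl.* **2021**, 616, 178–200.
4. Jiang, X.-L.; Zhang, K.; Yin, J.-F. Randomized block Kaczmarz methods with k-means clustering for solving large linear systems. *J. Comput. Appl. Math.* **2022**, 403, 113828.
5. Liao, Y.; Lu, T.; Yin, F. Block Kaczmarz–Motzkin method via mean shift clustering. *Mathematics* **2022**, 10, 2408.
6. Dereziński, M.; Liang, F.; Liao, Z.; Mahoney, M.W. Precise expressions for random projections: Low-rank approximation and randomized Newton. *Adv. Neural Inf. Process. Syst.* **2020**, 33.
7. Dereziński, M.; Rebrova, E. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.* **2024**, 6, 127–153.
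8. Rebrova, E.; Needell, D. On block Gaussian sketching for the Kaczmarz method. *Numer. Algorithms* **2021**, 86, 443–473.
9. Dereziński, M.; Needell, D.; Rebrova, E.; Yang, J. Randomized Kaczmarz methods with beyond-Krylov convergence. *arXiv* **2025**, arXiv:2501.11673.
10. Collins, B.; Male, C. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. Éc. Norm. Supér.* **2014**, 47, 147–163.
11. Pierra, G. Decomposition through formalization in a product space. *Math. Program.* **1984**, 28, 96–115.
12. Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.* **1985**, 50, 265–289.
13. Akhtiamov, D.; Bosch, D.; Ghane, R.; Varma, K.N.; Hassibi, B. A novel Gaussian min-max theorem and its applications. *arXiv* **2024**, arXiv:2402.07356.
14. Guionnet, A.; Zeitouni, O. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* **2000**, 5, 119–136.
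15. Pastur, L.; Shcherbina, M. *Eigenvalue Distribution of Large Random Matrices*; American Mathematical Society: Providence, RI, USA, 2011.
16. Agrachev, A.; Lerario, A. Systems of quadratic inequalities. *Proc. Lond. Math. Soc.* **2012**, 105, 622–660.
17. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
18. Ledoux, M. *The Concentration of Measure Phenomenon*; American Mathematical Society: Providence, RI, USA, 2001.
19. Kyng, R.; Luh, K.; Song, Z. Four deviations suffice for rank 1 matrices. *Adv. Math.* **2020**, 375, 107366.
20. Marcus, A.W.; Spielman, D.A.; Srivastava, N. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. Math.* **2015**, 182, 327–350.
21. Ezeunala, E.; Jiang, H. Kadison–Singer in deterministic polynomial time. *arXiv* **2026**, arXiv:2609.17266.
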